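# How Many Individuals Does a Fairness Proxy Need? Optimal Rates and a Threshold at Smoothness $D/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diana, Gill, Kearns, Kenthapadi, Roth and Sharifi-Malvajerdi showed that in fair training, a missing sensitive attribute can be replaced by a bounded proxy that is multiaccurate on the error regions of the downstream models. We determine how much data such a proxy requires.

Suppose that the probability of group membership is an $s$-smooth function of $D$ features, and that the labels are conditionally independent of membership but otherwise arbitrary. The optimal error from $n$ individuals is then $n^{-s/(D-s)}$ for $s\le D/3$, and $n^{-1/2}$ beyond. A learner that ignores the labels, or returns a smooth function, cannot beat $n^{-s/D}$.

For proxy classes of dimension $d$, we show that the known cost of $d/\alpha^2$ individuals for error $\alpha$ is optimal. If the class contains the true membership probability, this term falls to $d/\alpha$, and no further.

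## 1 Introduction

An organization that wants equal error rates across racial groups often has no record of anyone's race. Diana et al. (2021) propose that an upstream party, which does hold this attribute $z$, publish a *proxy* $\hat z(x)$ computed from the remaining features. The proxy need not identify individuals. It only has to reproduce each group's error rate, for every model that a downstream learner might train.

This is a multiaccuracy requirement, and its appeal is that it should be easier than predicting $z$. However, an error region depends on the label $y$, which the proxy cannot read. Diana et al. therefore assume that a known class $\mathcal G$ contains a good proxy. Their sample bound is of order $d_{\mathcal G}/\alpha^2$, where $d_{\mathcal G}$ is the pseudo-dimension of $\mathcal G$. That is also the cost of learning a member of $\mathcal G$ outright. *How much easier is it to stand in for a sensitive attribute than to predict it?*

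### 1.1 Our Model and Results

The Proxy Learner sees $n$ independent triples $(x,z,y)$. It must output a bounded proxy that reproduces the group's error rate to within $\alpha$, for every classifier in a class $\mathcal H$ of VC dimension $d_{\mathcal H}$. The error rates themselves are easy to estimate by sample averages. The difficulty is to express them through a bounded function of $x$ alone. Write $\pi(x)=\mathbb E[z\mid x]$ and $\mu=\mathbb E[z]$. We give matching upper and lower bounds in two settings.

**1. Smooth attributes (Theorems 1 and 3).** Let $\pi$ be $s$-smooth on $[0,1]^D$, and let $z$ and $y$ be independent given $x$. The labels may be arbitrarily rough. For a fixed finite $\mathcal H$, the worst-case costs are as follows. General VC classes add a logarithm.

| Goal | Individuals needed | Root-$n$ rate |
|---|---|---|
| Estimate $\pi$ in $L_1$ (Stone, 1982) | $\Theta(\alpha^{-D/s-2})$ | never |
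| A proxy that is smooth, or ignores the labels | $\Omega(\alpha^{-D/s}+\alpha^{-2})$ | only if $s\ge D/2$ |
| Any bounded proxy | $\Theta(\alpha^{-D/s+1}+\alpha^{-2})$ | exactly when $s\ge D/3$ |

For a Lipschitz function of three features, the rows read $\alpha^{-5}$, $\alpha^{-3}$ and $\alpha^{-2}$. The algorithms of Diana et al. return mixtures over $\mathcal G$. They are therefore suboptimal when $s<D/2$ and $\mathcal G$ consists of $s$-smooth functions, even if $\mathcal G$ contains $\pi$.

**2. Classes of bounded dimension (Theorems 2 and 4).** Suppose that $\mathcal G$ contains a perfect proxy at normalized $L_2$ distance $\rho$ from $\pi$. For $d_{\mathcal H}\le d_{\mathcal G}$, the optimal number of individuals is
$$\tilde\Theta\left(\frac1\mu\left(\frac{d_{\mathcal H}}{\alpha^2}+\frac{d_{\mathcal G}}{\alpha}+\frac{\rho^2d_{\mathcal G}}{\alpha^2}\right)\right).$$
The previous bound was $\tilde O((d_{\mathcal G}+d_{\mathcal H})/(\mu^5\alpha^2))$ (Diana et al., Theorem 7). The case $\rho=1$ shows that its dependence on $d_{\mathcal G}$ and $\alpha$ cannot be improved under its own assumptions.

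The optimal bound is attained by the linear program of Diana et al., with slack in the constraints. They present its squared error objective as a helpful but dispensable addition. We show that it is responsible for the saving at $\rho=0$.

### 1.2 Related Work

Chen et al. (2019) analyze the bias of fairness audits that use a given proxy, and Bharti et al. (2025) bound multiaccuracy on true groups through given proxy groups. We study the cost of learning the proxy, for which the bound of Diana et al. is the best we know of.

Multiaccuracy was introduced by Hébert-Johnson et al. (2018). Hu, Peale and Reingold (2022) and Hu and Peale (2023) characterize its sample complexity up to polynomial factors in $1/\alpha$. Gibbs and Tibshirani (2025) and Lu, Noarov and Roth (2026) give sharp bounds for it and for its calibrated version. In these works the tests are known functions of $x$. That accounts for our term $d_{\mathcal H}/\alpha^2$, which is not new. The other terms arise because the tests involve an unknown labelling rule.

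Several of our tools come from semiparametric statistics. Undersmoothing and plug-in estimation are studied by Bickel and Ritov (2003) and McGrath and Mukherjee (2022). Grids with more cells than data points are central to Robins et al. (2008). Fitting a regression subject to an estimating equation is the idea behind targeted learning (van der Laan and Rubin, 2006) and the constrained learner of Cai et al. (2024), which is the closest relative of Theorem 2. The aim in that literature is to estimate a functional. Our functionals are trivial to estimate, and the threshold $D/3$ comes from having to represent them by bounded weights.

Our existence argument follows the minimax proof of the regularity lemma of Trevisan, Tulsiani and Vadhan (2009). Lu, Noarov and Roth similarly pair a mixture of tests with a negative quadratic term. Gaining a small advantage by memorizing a sample is familiar from weak learning (Goldman, Kearns and Schapire, 1990). Theorem 2 uses standard localization (Bartlett, Bousquet and Mendelson, 2005).

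## 2 Model and Preliminaries

Let $\mathcal P$ be a distribution of triples $(x,z,y)\in\mathcal X\times\{0,1\}\times\{\pm1\}$. Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension at most $d_{\mathcal H}$, where $d_{\mathcal H}\ge1$. We write $\mathbb E$ for expectation over a fresh triple and $\mathbb E_S$ for the average over a sample $S$. The usual measurability conditions are assumed.

**Definition 1 (Proxy error).** For $\hat z:\mathcal X\to[0,\infty)$, let
$$\mathrm{err}(\hat z)=\sup_{h\in\mathcal H}\left|\frac{\mathbb E[z\,\mathbb 1[h\ne y]]}{\mathbb E[z]}-\frac{\mathbb E[\hat z\,\mathbb 1[h\ne y]]}{\mathbb E[\hat z]}\right|=\frac12\sup_{h\in\mathcal H}\left|\frac{\mathbb E[zhy]}{\mathbb E[z]}-\frac{\mathbb E[\hat zhy]}{\mathbb E[\hat z]}\right|.$$
Fix $M\ge1$. We call $\hat z$ *admissible* if $0\le\hat z\le M$ and $\mathbb E[\hat z]\ge\mu/2$. It is *$\alpha$-good* if it is admissible and $\mathrm{err}(\hat z)\le\alpha$.

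The error and the range $[0,M]$ are those of Diana et al. The condition on the mean is the population form of the one their algorithms guarantee (their Remark 2). Some such condition is needed because $\mathrm{err}$ is invariant under scaling. Without it, a proxy could concentrate on the training individuals and vanish on almost all downstream data.

Our upper bounds control a linear quantity. Define the *tests* and the *violation* by
$$\mathcal T=\{\pm1\}\cup\{\pm h(x)y:h\in\mathcal H\},\qquad \mathrm{viol}(\hat z)=\sup_{t\in\mathcal T}\mathbb E[(\hat z-z)t].$$

**Claim 1.** If $0\le\hat z\le1$ and $\mathrm{viol}(\hat z)\le\alpha\mu$ with $\alpha\le1/2$, then $\hat z$ is $\alpha$-good.

*Proof.* The test $-1$ gives $\mathbb E[\hat z]\ge\mu/2$. Fix $h$ and let $r=\mathbb E[\hat zhy]/\mathbb E[\hat z]\in[-1,1]$. Then
$$|\mathbb E[zhy]-r\mu|=|\mathbb E[(z-\hat z)(hy-r)]|\le2\alpha\mu.$$
Divide by $2\mu$. ∎

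If $z$ and $y$ are independent given $x$, then $\mathbb E[zt]=\mathbb E[\pi t]$ for every test, so $\mathrm{viol}(\pi)=0$. This is the existence claim of Diana et al.

**Modelling the Proxy Learner.** A learner is any randomized map from samples to functions of $x$. It knows $\mathcal H$ and the model, but not $\mathcal P$. It is *label-blind* if it uses only the pairs $(x_i,z_i)$, as any regression of the attribute on the features does.

We treat one group and one task, which makes the lower bounds stronger. With $K$ groups and $m$ observed tasks satisfying our assumptions, one includes the tests of every task and takes a union bound over groups. This adds $O(\log(Km))$ to $d_{\mathcal H}$ in the upper bounds.

## 3 Learning a Proxy for a Smooth Attribute

Let $\mathcal X=[0,1]^D$, $s>0$ and $B\ge1$. We write $g\in C^s(B)$ if for each $x_0$ there is a polynomial $Q$ of degree less than $s$ with $|g(x)-Q(x)|\le B\|x-x_0\|_\infty^s$ for all $x$. This set is convex. By Taylor's theorem, it contains a Hölder ball of order $s$.

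**Definition 2 (Smooth model).** A distribution belongs to the smooth model if:

- $x$ has a density with values in $[1/B,B]$;
- $\pi\in C^s(B)$ and $1/4\le\pi\le3/4$;
- $z$ and $y$ are independent given $x$.

Put $\varepsilon_n=n^{-s/(D-s)}$ for $s\le D/3$, and $\varepsilon_n=n^{-1/2}$ otherwise.

We first describe the idea informally. A local regression on about $n$ cells has bias about $n^{-s/D}$, and the finer structure of $\pi$ cannot be learned. On a grid of $k\gg n$ cells, that structure has amplitude $a=k^{-s/D}$. If a test has cell averages of size $b$, the regression misses about $ab$ on it.

We can imitate this missing effect without learning its cause. A fraction $n/k$ of the cells contain a sample point. On each of them, move the proxy by a constant in the direction of the test value observed there. This shifts the proxy's correlation with the test by about $(n/k)b^2$. Whatever $b$ is, the shortfall $ab-(n/k)b^2$ is at most $a^2k/n$. The correction is thus worthwhile until $a=n/k$, which happens at $k=n^{D/(D-s)}$. The minimax theorem then supplies one correction that serves all tests at once.

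**Specifying the Algorithm.** Let $\mathcal D_l$ be the partition of $\mathcal X$ into $k_l=2^{lD}$ dyadic cubes. For $x$ in a cube $I$, let $x^I\in[0,1]^D$ be its rescaled position. Let $m_I(x)$ be the vector of monomials of degree less than $s$ in $x^I$, divided by the square root of their number. Thus $\|m_I(x)\|\le1$ in Euclidean norm.

> **Algorithm 1: Learning a Proxy for a Smooth Attribute**
>
> **Input:** independent samples $S_1,S_2,S_3$ of size $n$. If $s>D/3$, replace $s$ by $D/3$.
>
> 1. Let $l_0$ be the largest level with $k_{l_0}\le n/(C_0\log n)$, for a large constant $C_0$. Let $J$ be the smallest level with $k_J\ge n^{D/(D-s)}$. Set $w_l=(k_l/k_J)^{1/6}/80$.
> 2. Let $\mathcal H_0\subseteq\mathcal H$ contain one classifier for each labelling of the features in $S_1$. Set $\mathcal T_0=\{\pm1\}\cup\{\pm hy:h\in\mathcal H_0\}$.
> 3. On each $I\in\mathcal D_{l_0}$, regress $z$ on $m_I(x)$ by least squares using $S_1$. Call the result $\hat\pi$.
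> 4. For each cube $I$, let $(x_I,y_I)$ be the first point of $S_2$ in $I$. For $x\in I\in\mathcal D_l$, set
> $$\psi_{l,t}(x)=t(x_I,y_I)\,\langle m_I(x_I),m_I(x)\rangle,$$
> or $0$ if there is no such point. Set $\Psi_t=\sum_{l_0<l\le J}w_l\psi_{l,t}$.
>
> **Output:** a minimizer $\hat z$ of $\max_{t\in\mathcal T_0}\mathbb E_{S_3}[(\hat z-z)t]$ over the convex hull of $\{\hat\pi+\Psi_t:t\in\mathcal T_0\}$.

The last step imposes the constraints of Diana et al., but over a proxy class that has been built from the labels. The following guarantee is proved in Appendix B.

**Theorem 1 (Proxy for a smooth attribute).** There are $C_0,C,n_0$, depending only on $s,D,B$, with the following property. Let $n\ge n_0$, $1/n\le\delta\le1/2$ and $\Lambda=d_{\mathcal H}\log n+\log(1/\delta)$. For every distribution in the smooth model, with probability at least $1-\delta$, Algorithm 1 returns $\hat z:\mathcal X\to[0,1]$ with
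$$\mathrm{viol}(\hat z)\le C\left(\varepsilon_n+\sqrt{\Lambda/n}\right).$$
If $\mathcal H$ is finite and we take $\mathcal H_0=\mathcal H$, this holds with $\Lambda=\log(|\mathcal H|/\delta)$.

Since $\mu\ge1/4$, Claim 1 turns this into an admissible proxy with error of the same order.

## 4 Learning a Proxy from a Class of Bounded Dimension

Now let $\mathcal X$ be arbitrary, and let $\mathcal G$ be a class of functions $\mathcal X\to[0,1]$ of pseudo-dimension at most $d_{\mathcal G}$.

**Definition 3 (Adequate class).** $\mathcal G$ is *$\rho$-adequate* for $\mathcal P$ if some $g^*\in\mathcal G$ has $\mathrm{viol}(g^*)=0$ and $\mathbb E[(g^*-\pi)^2]\le\rho^2\mu$.

Any $g^*$ with zero violation qualifies with $\rho=\sqrt2$, because $(g^*-\pi)^2\le g^*+\pi$. Under conditional independence, a class containing $\pi$ is $0$-adequate.

For a distribution $p$ on $\mathcal G$, write $\hat z_p=\mathbb E_{g\sim p}[g]$. We use the linear program from Section 3 of Diana et al., with slack:
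$$\min_p\ \mathbb E_{g\sim p}\,\mathbb E_S[(z-g)^2]\quad\text{subject to}\quad\mathbb E_S[(\hat z_p-z)t]\le\frac\alpha8\,\mathbb E_S[z]\quad\forall t\in\mathcal T.\tag{1}$$
The program does not need to know $\rho$. Its objective keeps $p$ concentrated near $g^*$, where the constraints generalize faster. The proof of the next theorem is in Appendix C.

**Theorem 2 (Proxy from an adequate class).** There is a universal $C$ with the following property. Let $\alpha,\delta\in(0,1/2]$ and $\rho\le\sqrt2$, and let $\mathcal G$ be $\rho$-adequate for $\mathcal P$. Suppose that $n\ge 3$ and
$$\frac n{\log n}\ge\frac C\mu\left(\frac{d_{\mathcal H}+\log(1/\delta)}{\alpha^2}+\frac{d_{\mathcal G}}\alpha+\frac{\rho^2d_{\mathcal G}}{\alpha^2}\right).$$
Then with probability at least $1-\delta$, Program (1) is feasible, and $\hat z_p$ is $\alpha$-good for every feasible $p$ within $1/n$ of optimal. For finite classes, the factor $\log n$ may be dropped if the dimensions are replaced by $\log|\mathcal H|$ and $\log|\mathcal G|$.

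## 5 Lower Bound Theorems

We now show that both upper bounds are optimal. In all of our hard instances, $z$ and $y$ are independent given $x$. No computational restriction is placed on the learner. The proofs are in Appendix D.

**Theorem 3 (Lower bounds for smooth attributes).** Fix $s,D,B,B',M$, and let $\mathcal H$ consist of the constant classifier $1$. There is $c>0$ such that the following holds for all large $n$ and every learner using $n$ individuals.

**(a)** For some distribution in the smooth model, the output fails to be $c\,\varepsilon_n$-good with probability at least $1/3$.

**(b)** If the learner is label-blind, or always outputs a function in $C^s(B')$, then (a) holds with $n^{-\min\{s/D,\,1/2\}}$ in place of $\varepsilon_n$.

The hard distributions have uniform features and deterministic labels.

**Remark 1.** The estimate $\hat\pi$, computed with the true $s$, is label-blind. By Lemma 1 it matches (b) up to logarithms.

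**Theorem 4 (Lower bounds for adequate classes).** There is a universal $c>0$ with the following property. Let $\alpha\le1/64$, $\mu\le1/2$, $\rho\in[0,1]$, $32\le d_{\mathcal H}\le d_{\mathcal G}$ and $d_{\mathcal G}\ge4\log_2(16M/\alpha)$.

**(a)** There are classes with $|\mathcal H|\le2^{d_{\mathcal H}}$ and $|\mathcal G|\le2^{d_{\mathcal G}}$ such that, whenever
$$n\le\frac c\mu\left(\frac{d_{\mathcal H}}{\alpha^2}+\frac{d_{\mathcal G}}\alpha+\frac{\rho^2d_{\mathcal G}}{\alpha^2}\right),$$
every learner fails to output an $\alpha$-good proxy with probability at least $1/2$, on some $\mathcal P$ with $\mathbb E[z]=\mu$ for which $\mathcal G$ is $\rho$-adequate.

**(b)** For label-blind learners, the same statement holds with $\rho=0$ and $n\le c\,d_{\mathcal G}/(\mu\alpha^2)$.

The learner may output functions outside $\mathcal G$, and their range $M$ may be exponential in $d_{\mathcal G}$.

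**Remark 2 (Both parts of Program (1) are needed).** Without its constraints the program is label-blind, so (b) applies.

For the objective, use Family B of Appendix D with $\rho=1$, $d_{\mathcal G}$ large and $n=\lfloor c\,d_{\mathcal G}/(\mu\alpha^2)\rfloor$. By Chebyshev's inequality, $g^*$ is feasible with probability at least $0.9$. Apply the lower bound to a learner that returns a feasible point whenever one exists. For some $\mathcal P$, with probability at least $0.4$, a feasible point then fails to be $\alpha$-good. That point stays feasible when $\pi$ is added to $\mathcal G$. So the constraints alone do not give the faster rate, even for a $0$-adequate class.

## 6 Conclusion and Discussion

A proxy is cheaper than a prediction, by an amount that can be determined exactly. For classes of bounded dimension, the term $d_{\mathcal G}/\alpha^2$ can fall to $d_{\mathcal G}/\alpha$, but only if the class models the attribute well. For smooth attributes with $s\le D/3$, the saving over prediction is a factor $\alpha^3$. In both cases the full saving requires the downstream labels, even when they are conditionally independent of the attribute.

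Three questions remain open. Algorithm 1 enumerates the labellings of a sample, and we do not give an oracle efficient version. Our rates for smooth attributes treat $M$ as a constant. Theorem 4 does not cover $d_{\mathcal H}>d_{\mathcal G}$.

## Appendix A: Standard Tools

**Fact 1 (Sauer's lemma; Haussler and Welzl, 1987).** $\mathcal H$ has at most $(n+1)^{d_{\mathcal H}}$ labellings of $n$ points. With probability $1-\delta$, any two classifiers that agree on $n$ independent points disagree on a set of mass $O((d_{\mathcal H}\log n+\log(1/\delta))/n)$.

**Fact 2 (Relative deviations).** Let $\mathcal F$ be a class of functions bounded by $1$. Suppose its $L_2(Q)$ covering numbers are at most $(A/\epsilon)^v$ for all $Q$ and $\epsilon\in(0,1)$, where $v\ge1$ and $A$ is an absolute constant. Put $\tau=(v\log n+\log(1/\delta))/n$. With probability $1-\delta$,
$$|\mathbb E_Sf-\mathbb Ef|\le C\left(\sqrt{\tau\,\mathbb E f^2}+\tau\right)\quad\text{for all }f\in\mathcal F.$$
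For finite $\mathcal F$, one may take $\tau=\log(2|\mathcal F|/\delta)/n$.

The finite case is Bernstein's inequality. For the general case, apply Corollary 5.1 of Chernozhukov et al. (2014) and the inequality of Bousquet (2002) to $\{f:\mathbb Ef^2\le4^j/n\}$, and take a union bound over $O(\log n)$ values of $j$. Bounded classes of pseudo-dimension $d$ satisfy the covering hypothesis with $v=O(d)$ (Haussler, 1995). The exponents add, up to constants, under Lipschitz combinations of classes.

**Fact 3 (Fano's inequality for lists).** Let $\theta$ be uniform on a finite set, and let the data have law $P_\theta$. Suppose that $\mathrm{KL}(P_\theta\|P_0)\le\kappa$ for all $\theta$ and some fixed $P_0$. A list computed from the data, containing at most a fraction $\zeta$ of the parameters, contains $\theta$ with probability at most $(\kappa+\ln2)/\ln(1/\zeta)$.

## Appendix B: Missing Material Section 3

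Constants in this appendix depend only on $s,D,B$, and $n$ is large. We may assume $\Lambda\le n$. Note that $\log|\mathcal T_0|=O(\Lambda)$. Write $\mathcal U$ for the convex hull of $\mathcal T_0$ and $p_I=\Pr[x\in I]$.

**Lemma 1 (The initial estimate).** For any $s>0$, with probability $1-\delta/4$, there is a function $\tilde\pi$ that is a polynomial of degree less than $s$ on each cube of $\mathcal D_{l_0}$, such that
$$\|\tilde\pi-\pi\|_\infty\le Ck_{l_0}^{-s/D},\qquad\max_{t\in\mathcal U}|\mathbb E[(\hat\pi-\tilde\pi)t]|\le C\sqrt{\Lambda/n},\qquad\tfrac18\le\hat\pi\le\tfrac78.$$

*Proof.* For $I\in\mathcal D_{l_0}$, let $n_I$ be the number of points of $S_1$ in $I$, and let $G_I$ be the average of $m_Im_I^\top$ over those points.

The conditional density of $x^I$ is at least $B^{-2}$, and the monomials are linearly independent. Hence $\mathbb E[m_Im_I^\top\mid x\in I]$ has least eigenvalue at least $2\lambda$, for a constant $\lambda>0$ that does not depend on $C_0$. Also $np_I\ge(C_0/B)\log n$. For $C_0$ large, the Chernoff bound and the entrywise Hoeffding bound give, with probability $1-n^{-2}$,
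$$n_I\ge np_I/2\quad\text{and}\quad\lambda_{\min}(G_I)\ge\lambda\qquad\text{for all }I\in\mathcal D_{l_0}.$$
Condition on features for which this holds. This fixes $\mathcal T_0$, and the variables $e_i=z_i-\pi(x_i)$ are independent, centered and bounded by $1$.

We have $\hat\pi=\sum_iz_iK_i$. Here $K_i$ is supported on the cube $I$ containing $x_i$, and on that cube
$$K_i(x)=m_I(x)^\top G_I^{-1}m_I(x_i)/n_I,\qquad|K_i(x)|\le1/(\lambda n_I).$$
Set $\tilde\pi=\sum_i\pi(x_i)K_i$. Least squares reproduces polynomials of degree less than $s$, and $\pi$ is within $Bk_{l_0}^{-s/D}$ of such a polynomial on each cube. Since $\sum_i|K_i|\le1/\lambda$, the first bound follows.

Next, $\mathbb E[(\hat\pi-\tilde\pi)t]=\sum_ie_i\,\mathbb E[K_it]$, and $|\mathbb E[K_it]|\le p_I/(\lambda n_I)\le2/(\lambda n)$. Hoeffding's inequality and a union bound give the second bound on $\mathcal T_0$, with probability $1-\delta/8$. It extends to $\mathcal U$ by linearity.

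Finally, on $I$ we have $|\hat\pi-\tilde\pi|\le\lambda^{-1}\|n_I^{-1}\sum_{x_i\in I}e_im_I(x_i)\|$. For $C_0$ large, Hoeffding's inequality makes this at most $1/16$ on all cubes, with probability $1-n^{-2}$. For large $n$ we also have $\|\tilde\pi-\pi\|_\infty\le1/16$, which gives the third bound. ∎

From now on assume $s\le D/3$. This loses nothing. If $s>D/3$, the polynomials approximating $\pi$ are bounded by $1+B$ on $\mathcal X$, so their coefficients in powers of $x-x_0$ are bounded. Dropping the terms of degree at least $D/3$ shows that $\pi\in C^{D/3}(C)$.

Condition on a sample $S_1$ satisfying Lemma 1. The map $t\mapsto\Psi_t$ is linear, and $|\Psi_t|\le\sum_lw_l\le1/8$ on $\mathcal U$. So every candidate output takes values in $[0,1]$. Define
$$b_I(t)=\mathbb E[t(x,y)\,m_I(x)\mid x\in I],\qquad\gamma_l=\frac{\min\{1,n/k_l\}}{2B}.$$
All sums over $l$ below run over $l_0<l\le J$.

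**Lemma 2 (Effect of a correction).** With probability $1-\delta/4$ over $S_2$, every $t\in\mathcal U$ satisfies
$$\mathbb E[\Psi_t\,t]\ge\sum_lw_l\gamma_l\sum_{I\in\mathcal D_l}p_I\|b_I(t)\|^2-C\sqrt{\Lambda/n}.$$

*Proof.* Consider the bilinear form
$$\Gamma(t,t')=\mathbb E[\Psi_t\,t']=\sum_lw_l\sum_{I\in\mathcal D_l\text{ hit by }S_2}p_I\,\big\langle t(x_I,y_I)\,m_I(x_I),\,b_I(t')\big\rangle.$$
A cube $I\in\mathcal D_l$ is hit with probability $q_I=1-(1-p_I)^n\ge\gamma_l$. Given that it is hit, its first point has the law of $(x,y)$ conditioned on $x\in I$. So the mean of $\Gamma$ over $S_2$ is
$$\bar\Gamma(t,t')=\sum_lw_l\sum_{I\in\mathcal D_l}p_Iq_I\langle b_I(t),b_I(t')\rangle.$$

Replacing one point of $S_2$ affects at most two cubes per level. It therefore changes $\Gamma(t,t')$ by at most
$$4B\sum_lw_l/k_l\le Ck_{l_0}^{-5/6}k_J^{-1/6}\le C/n.$$
The last step holds because $k_{l_0}\asymp n/\log n$, while $k_J/n$ grows as a positive power of $n$.

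McDiarmid's inequality and a union bound give $|\Gamma-\bar\Gamma|\le C\sqrt{\Lambda/n}$ on $\mathcal T_0\times\mathcal T_0$. By bilinearity the same holds on $\mathcal U\times\mathcal U$. Now take $t'=t$. ∎

**Lemma 3 (One correction serves all tests).** On the events of Lemmas 1 and 2, some $u\in\mathcal U$ satisfies
$$\max_{t\in\mathcal T_0}\big|\mathbb E[(\hat\pi+\Psi_u-\pi)t]\big|\le C\left(\varepsilon_n+\sqrt{\Lambda/n}\right).$$

*Proof.* Put $Q_{l_0}=\tilde\pi$. For $l>l_0$, choose $Q_l$ to be a polynomial of degree less than $s$ on each cube of $\mathcal D_l$, with $\|\pi-Q_l\|_\infty\le Bk_l^{-s/D}$. Then
$$\pi-\hat\pi=(\pi-Q_J)+\sum_l(Q_l-Q_{l-1})+(\tilde\pi-\hat\pi).$$
On $I\in\mathcal D_l$, the difference $Q_l-Q_{l-1}$ is a polynomial of size $O(k_l^{-s/D})$. By equivalence of norms on polynomials, it equals $\langle\beta_I,m_I\rangle$ with $\|\beta_I\|\le a_l:=Ck_l^{-s/D}$. Hence
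$$\mathbb E[(Q_l-Q_{l-1})t]=\sum_{I\in\mathcal D_l}p_I\langle\beta_I,b_I(t)\rangle\le a_l\sum_{I\in\mathcal D_l}p_I\|b_I(t)\|.$$

Let $F(u,t)=\mathbb E[(\pi-\hat\pi-\Psi_u)t]$. For every $t\in\mathcal U$, Lemmas 1 and 2 give
$$\begin{aligned}F(t,t)&\le Bk_J^{-s/D}+C\sqrt{\Lambda/n}+\sum_l\sum_{I\in\mathcal D_l}p_I\Big(a_l\|b_I(t)\|-w_l\gamma_l\|b_I(t)\|^2\Big)\\&\le B\varepsilon_n+C\sqrt{\Lambda/n}+\sum_l\frac{a_l^2}{4w_l\gamma_l}.\end{aligned}$$
Since $1/\gamma_l\le2B(1+k_l/n)$, the last sum is at most
$$Ck_J^{1/6}\sum_lk_l^{-2s/D-1/6}+\frac{Ck_J^{1/6}}n\sum_lk_l^{5/6-2s/D}.$$

Both series are geometric.

- The second is increasing, because $5/6-2s/D\ge1/6$. It contributes $O(k_J^{1-2s/D}/n)=O(\varepsilon_n)$.
- The first is decreasing. It contributes at most $C(\log n)\,n^{-2s/D+s/(6(D-s))}$. This is $O(\varepsilon_n)$, because $2/D>7/(6(D-s))$ when $s\le D/3$.

The function $F$ is affine in each argument, and $\mathcal U$ is a polytope. By the minimax theorem,
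$$\min_u\max_tF(u,t)=\max_t\min_uF(u,t)\le\max_tF(t,t)\le C\left(\varepsilon_n+\sqrt{\Lambda/n}\right).$$
Since $\mathcal T_0=-\mathcal T_0$, this bounds the absolute values. ∎

*Proof of Theorem 1.* Conditional independence lets us replace $\pi$ by $z$ in Lemma 3.

Given $S_1$ and $S_2$, apply Hoeffding's inequality on $S_3$ to the functions $(\hat\pi+\Psi_u-z)t$ with $u,t\in\mathcal T_0$. With probability $1-\delta/4$, all their empirical means are within $C\sqrt{\Lambda/n}$ of their expectations. This extends to $u\in\mathcal U$ by convexity. The empirical minimizer $\hat z$ therefore satisfies
$$\max_{t\in\mathcal T_0}\mathbb E[(\hat z-z)t]\le C\left(\varepsilon_n+\sqrt{\Lambda/n}\right).$$
By Fact 1, with probability $1-\delta/4$, passing from $\mathcal T_0$ to $\mathcal T$ costs only $O(\Lambda/n)$. If $\mathcal H_0=\mathcal H$, it costs nothing. ∎

## Appendix C: Missing Material Section 4

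*Proof of Theorem 2.* Norms are in $L_2(\mathcal P)$. Write $r=\|g^*-\pi\|\le\rho\sqrt\mu$ and $r_g=\|g-g^*\|$. Put
$$\tau_0=\frac{d_{\mathcal H}\log n+\log(4/\delta)}n,\qquad\tau=\tau_0+\frac{d_{\mathcal G}\log n}n.$$
For finite classes, use the log-cardinalities in place of $d_{\mathcal H}\log n$ and $d_{\mathcal G}\log n$. The hypothesis on $n$ gives
$$\tau_0\le c\alpha^2\mu,\qquad\tau\le c\alpha\mu,\qquad\rho^2\tau\le c\alpha^2\mu,$$
where $c$ is as small as we wish. We use four events, each of probability at least $1-\delta/4$.

*Feasibility.* By the Chernoff bound, $\mu/2\le\mathbb E_S[z]\le2\mu$. The slack in (1) therefore lies in $[\alpha\mu/16,\alpha\mu/4]$. The functions $(g^*-z)t$ have mean zero and second moment at most $2\mu$. By Fact 2, for all $t\in\mathcal T$,
$$|\mathbb E_S[(g^*-z)t]|\le C(\sqrt{\mu\tau_0}+\tau_0)\le\alpha\mu/16.\tag2$$
So the point mass at $g^*$ is feasible.

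*Localization.* Let $\ell_g=(z-g)^2-(z-g^*)^2$. Then $|\ell_g|\le\min\{1,2|g-g^*|\}$, and
$$\mathbb E\ell_g=\|g-\pi\|^2-r^2\ge r_g^2-2rr_g.$$
By Fact 2, for all $g\in\mathcal G$,
$$\mathbb E_S\ell_g\ge r_g^2-2rr_g-C(r_g\sqrt\tau+\tau)\ge r_g^2/2-C(r^2+\tau).$$
A nearly optimal $p$ has $\mathbb E_{g\sim p}\mathbb E_S\ell_g\le1/n$. Hence $\mathbb E_{g\sim p}[r_g]\le C(r+\sqrt\tau)$.

*Generalization.* By Fact 2, for all $g$ and $t$,
$$|(\mathbb E-\mathbb E_S)[(g-g^*)t]|\le C(r_g\sqrt\tau+\tau).$$
Average this over $p$. Using feasibility of $p$ and (2), we get
$$\mathbb E[(\hat z_p-z)t]=\mathbb E[(\hat z_p-g^*)t]\le\frac{\alpha\mu}4+\frac{\alpha\mu}{16}+C(\rho\sqrt{\mu\tau}+\tau)\le\alpha\mu.$$
Claim 1 completes the proof. ∎

## Appendix D: Missing Material Section 5

We may assume that the learner always outputs $0\le\hat z\le M$, since replacing any other output by the constant $1/2$ can only help it.

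### D.1 Proof of Theorem 3

**The instances.** For $x\in[0,1]^D$, let $\omega(x)\in\{\pm1\}$ be the parity of the first $\lceil s\rceil$ binary digits of $x_1$. A polynomial of degree less than $s$ expands into terms that each involve fewer than $\lceil s\rceil$ of these digits. So $\omega$ is orthogonal to every such polynomial.

The function $\omega$ is constant on each of $2^{\lceil s\rceil}$ congruent slabs. Place a translate of one nonzero, nonnegative $C^\infty$ bump in the interior of each slab, and multiply by $\omega$. The result $\varphi$ satisfies $\int\varphi=0$ and $\int\varphi\omega>0$.

Let $x$ be uniform, and divide $\mathcal X$ into $k$ equal cubes. Draw independent uniform signs $\sigma_I$. For $x\in I$, set
$$y=\sigma_I\,\omega(x^I),\qquad\pi(x)=\tfrac12+c_1k^{-s/D}\sigma_I\,\varphi(x^I).$$
The derivatives of order $j$ of $\pi-1/2$ are $O(c_1k^{(j-s)/D})$, so its Hölder norm of order $s$ is $O(c_1)$. For a small constant $c_1$, all these distributions therefore lie in the smooth model. They satisfy
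$$\mu=\tfrac12,\qquad R:=\mathbb E[zy]/\mu=c_2k^{-s/D},\qquad\text{where }c_2=2c_1\textstyle\int\varphi\omega.$$

**What a good proxy must do.** Put $W_I=\int_I\hat z(x)\,\omega(x^I)\,dx$, so that $|W_I|\le M/k$. If $\hat z$ is $(R/4)$-good, then
$$\sum_I\sigma_IW_I=\mathbb E[\hat zy]\ge\frac R2\,\mathbb E[\hat z]\ge\frac R8.\tag3$$

Assume $s<D/2$ and $k\ge n$. Condition on the data that the learner uses and on its coins. This fixes every $W_I$. The likelihood factors over cubes, so the signs remain independent. Let $\bar\sigma_I$ be their conditional means. By Chebyshev's inequality,
$$\Pr\Big[\sum_I(\sigma_I-\bar\sigma_I)W_I\ge R/16\Big]\le\frac{256M^2}{kR^2}=O(k^{2s/D-1}).$$
This is at most $1/4$ for large $n$.

Let $A$ be the expectation of $\sum_I|\bar\sigma_IW_I|$ over the signs, the data and the coins. If $A\le R/64$, then Markov's inequality and the last display show that (3) holds with probability at most $1/2$. Some fixed choice of signs then makes the learner fail with probability at least $1/2$.

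**Three bounds on $A$.** The mean of $|\bar\sigma_I|$ equals the total variation distance between the laws of the data given $\sigma_I=1$ and given $\sigma_I=-1$. This is at most the probability that $I$ is hit, and so at most $n/k$.

1. *Any learner.* Here $A\le Mn/k$. This is at most $R/64$ for a suitable $k\asymp n^{D/(D-s)}$, and then $R\asymp n^{-s/(D-s)}$.

2. *Outputs in $C^s(B')$.* Subtracting a polynomial of degree less than $s$ from $\hat z$ does not change $W_I$. Hence $|W_I|\le B'k^{-1-s/D}$ and $A\le B'k^{-s/D}n/k$. A suitable $k\asymp n$ suffices, and then $R\asymp n^{-s/D}$.

3. *Label-blind learners.* Flipping $\sigma_I$ changes the law of one pair $(x,z)$ by $O(k^{-1-s/D})$ in total variation. Hence $A=O(Mk^{-s/D}n/k)$. Again a suitable $k\asymp n$ suffices.

**The parametric bound.** For any $s$, take $y=\omega(x)$ and $\pi_\pm=1/2\pm c_3n^{-1/2}\varphi$. The two laws of the sample have divergence $O(c_3^2)$, so their total variation distance is at most $1/3$ for small $c_3$.

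The law of $(x,y)$ is the same in both cases, while the values of $\mathbb E[zy]/\mu$ differ by $\Theta(n^{-1/2})$. For small $c$, no proxy is $cn^{-1/2}$-good for both. The two success probabilities thus sum to at most $4/3$, and one of them is at most $2/3$. Together with the three bounds above, this proves (a) and (b). ∎

### D.2 Proof of Theorem 4

Each instance has a *main part* of mass $2\mu$, on which $x$ is uniform. We write $\mathbb E'$ for expectation conditioned on this part. The remaining mass lies on one point, where $z=0$, the label is a fair coin, every $g\in\mathcal G$ is $0$ and every $h\in\mathcal H$ is $1$.

On the main part, $z$ and $y$ are independent given $x$, and we specify $\pi$ and $\eta(x)=\mathbb E[y\mid x]$. We use the fact that a sign of mean $a$ has divergence at most $a^2$ from a fair sign. It suffices to prove each of the three terms in (a) separately.

**Common setup for Families A and B.** Let $d=d_{\mathcal G}$, so that $d\ge40$. Let $\chi_\theta$ range over $2^d$ distinct nonconstant parity functions of $v\in\{0,1\}^{d+1}$. For an amplitude $a\in[\alpha,1]$, take
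$$\mathcal H=\{1\},\qquad\mathcal G=\{g_\theta=(1+a\chi_\theta)/2\},\qquad b=4\alpha/a.$$
Associate with an output $\hat z$ the list $L=\{\theta:\mathbb E'[\hat z\chi_\theta]\ge a/16\}$. By Bessel's inequality, $|L|\le(16M/a)^2\le2^{d/2}$. For uniform $\theta$, Fact 3 therefore gives
$$\kappa\le d/10\quad\Longrightarrow\quad\Pr[\theta\in L]\le\frac{d/10+\ln2}{(d/2)\ln2}<0.34.\tag4$$

**Family A: the term $d_{\mathcal G}/(\mu\alpha)$, and part (b).** Let $x=v$, $\pi=g_\theta$ and $\eta=b\chi_\theta$. The class is $0$-adequate, and $\mathbb E[zy]/\mu=ab=4\alpha$. An $\alpha$-good proxy satisfies
$$2\mu b\,\mathbb E'[\hat z\chi_\theta]=\mathbb E[\hat zy]\ge\frac{ab}2\,\mathbb E[\hat z]\ge\frac{ab\mu}4.\tag5$$
So $\mathbb E'[\hat z\chi_\theta]\ge a/8$, and $\theta\in L$. Let $P_0$ make $z$ and $y$ fair coins on the main part.

For part (a), take $a=b=2\sqrt\alpha$. Then $\kappa\le2\mu n(a^2+b^2)=16\mu\alpha n$. Thus (4) applies whenever $n\le d/(160\mu\alpha)$.

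For part (b), take $a=4\alpha$ and $b=1$. The pairs $(x_i,z_i)$ have $\kappa\le2\mu na^2=32\mu\alpha^2n$. Thus (4) applies whenever $n\le d/(320\mu\alpha^2)$.

**Family B: the term $\rho^2d_{\mathcal G}/(\mu\alpha^2)$.** If $\rho^2\le\alpha$, Family A already gives this term. Otherwise take $a=\rho$, so that $b\le4\sqrt\alpha\le1/2$.

Let $x=(v,i,e)$ with $i\in[U]$ and $e\in\{\pm1\}$, where $U$ is large. Draw independent uniform signs $\xi_1,\dots,\xi_U$, and put $\xi(x)=\xi_ie$. Set
$$\pi=(1+a\xi)/2,\qquad\eta=b(\chi_\theta+\xi).$$
For every choice of signs, the functions $1,\chi_\theta,\xi$ are orthonormal under $\mathbb E'$. Hence
$$\mathbb E[g_\theta]=\mathbb E[z]=\mu,\qquad\mathbb E[g_\theta y]=\mathbb E[zy]=ab\mu,\qquad\mathbb E[(g_\theta-\pi)^2]=a^2\mu.$$
So $\mathcal G$ is $\rho$-adequate. As in (5), an $\alpha$-good proxy has $\mathbb E'[\hat z(\chi_\theta+\xi)]\ge a/8$. Therefore either $\theta\in L$ or $\mathbb E'[\hat z\xi]\ge a/16$.

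To bound the second event, write $\mathbb E'[\hat z\xi]=\sum_i\xi_iV_i$, where $V_i$ is determined by $\hat z$ and $|V_i|\le M/U$. The sampled indices contribute at most $Mn/U$. Given the data and the learner's coins, the other indices contribute a centered sum of variance at most $M^2/U$. So this event has probability $o(1)$ as $U\to\infty$.

To bound the first event, note that the sampled indices are distinct except with probability $n^2/U$. Given $\theta$, the data are therefore within $n^2/U$ in total variation of independent draws that each use a fresh sign $\xi$. In such a draw, given $x$ in the main part, the pair $(Z,y)$ with $Z=2z-1$ has probability
$$\frac12\sum_{\xi=\pm1}\frac{(1+a\xi Z)(1+b(\chi_\theta+\xi)y)}4=\frac{1+b\chi_\theta y+abZy}4.$$
Let $P_0$ use the probabilities $(1+abZy)/4$, which are at least $1/8$ and do not depend on $\theta$. The $\chi^2$ divergence on the main part is at most $4\cdot8\cdot(b/4)^2=2b^2$. Hence
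$$\kappa\le4\mu b^2n=64\mu\alpha^2n/\rho^2.$$
For $n\le\rho^2d/(640\mu\alpha^2)$, (4) bounds the average success probability by $0.34+o(1)$. This is below $1/2$ for large $U$, so some fixed $(\theta,\xi)$ is a hard instance.

**Family C: the term $d_{\mathcal H}/(\mu\alpha^2)$.** This is the usual multiaccuracy lower bound, adapted to Definition 1. Let $k=\lfloor d_{\mathcal H}/2\rfloor\ge16$ and $x=(j,e)\in[k]\times\{\pm1\}$. Let $\mathcal H$ contain all classifiers on the main part, and let $y=1$ there. For $\sigma\in\{\pm1\}^k$, set $\pi_\sigma=(1+16\alpha\sigma_je)/2$. The class $\mathcal G=\{\pi_\sigma\}$ is $0$-adequate.

The law of $(x,y)$ does not depend on $\sigma$. If $\sigma$ and $\sigma'$ differ in $\Delta$ places, then for some $h$ their values of $\mathbb E[zhy]/\mu$ differ by $32\alpha\Delta/k$. A proxy that is $\alpha$-good for both forces this to be at most $4\alpha$, so $\Delta\le k/8$. By Hoeffding's inequality, any one proxy is thus $\alpha$-good for at most a fraction $e^{-9k/32}$ of the sign vectors.

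Relative to $\pi=1/2$ on the main part, we have $\kappa\le512\mu\alpha^2n$. If $n\le k/(8192\mu\alpha^2)$, then Fact 3 bounds the average success probability by
$$\frac{k/16+\ln2}{9k/32}<\frac12.$$
This proves the last of the three terms. ∎
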